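# An Exact Solution to the Entrywise Information Bottleneck for High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information bottleneck (IB) problem in which a binary label is observed through many entries, each corrupted by Gaussian noise and each compressed separately. Song et al. proposed three scalar quantizers for this setting. We ask what the best entrywise encoder achieves when the total rate is fixed and the dimension is unlimited. For signal amplitude $\beta\le 2/3$, we prove that their $\tanh$ soft quantizer, applied with vanishing gain to every entry, is optimal at every rate, among all entrywise encoders and rate allocations. The resulting formula solves the binary-source, Gaussian-noise CEO problem under logarithmic loss with unlimited agents, and is a binary counterpart of Oohama's formula. For arbitrary $\beta$, the sign of an explicit moment expression decides whether the formula holds at low rates, and it fails at high signal-to-noise ratio (SNR). The converse rests on a new information combining inequality that needs no symmetry assumption.

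## I. Introduction

### A. Entrywise IB for Gaussian mixtures

The IB problem [2] seeks a representation $T$ of an observation $X$ with large relevance $I(Y;T)$ and small complexity $I(X;T)$. Song, Wan, Liao, Xu, Caire and Shamai [1] treated a binary label $Y$ in Gaussian noise. They proposed two-level quantization, multi-level quantization, and the soft quantizer $T=\alpha\tanh(\beta X)+N$.

For vector observations, they apply a scalar scheme to each entry, and their experiments split the rate equally. This gives achievable points only, and it raises a question: *when many entries are available, what is the best entrywise encoder, and should the rate be spread or concentrated?*

### B. Related results on distributed compression

Entrywise encoding is the single-letter form of the CEO problem under logarithmic loss, also called the distributed IB. Courtade and Weissman [4] characterized its rate region, see also [5]. Their characterization leaves an optimization over one test channel per agent, which they evaluated by numerical search in a binary example with two agents.

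Explicit solutions are known for Gaussian sources [6], [7], including Oohama's formula for unlimited agents [6]. For discrete sources, Berger, Zhang and Viswanathan [3] characterized the error exponent as the sum rate tends to infinity. The bounds of Eswaran and Gastpar [8] require a source with finite differential entropy, which excludes a binary label. Strong data processing gives the slope at zero rate [11] and bounds up to constant factors in distributed testing [9], see also [10]. We know of no earlier explicit solution at all rates for a binary source with unlimited agents.

Our converse belongs to the study of information combining [12]. Its first step is a Poissonized version of an argument of Erez, Ordentlich and Shamai [13], with the contraction bound of [14]. We also use Le Cam's idea of accompanying infinitely divisible experiments [15], Chebyshev systems [16], and the Riccati comparison method for Bessel ratios [18].

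### C. Main contributions

- For $\beta\le2/3$, we determine the optimal entrywise tradeoff at every rate (Theorem 1). For $\beta\le1/2$, we do the same under the sum-of-rates constraint used in [1].
- We prove that conditionally independent observations of a uniform bit are together no more informative than one Gaussian observation whose SNR is an explicit sum over the observations (Proposition 2).
- For every $\beta$, we give a criterion for the optimality of spreading at low rates, which is sharp apart from its equality case (Theorem 2).
- We deduce the CEO sum rate and the optimal exponent of classification error against information leakage (Section V).

### D. Notations and organization of the paper

Logarithms are natural and $h_b$ is the binary entropy function. The variables $N,N_i$ are standard Gaussian, and $\Pi_\ell$ is Poisson with mean $\ell$. We write $\partial$ for differentiation.

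Section II states the model. Section III solves the problem at low SNR, and Section IV treats arbitrary SNR at low rates. Sections V and VI give applications and numerical values, and Section VII concludes.

## II. System Model and Preliminary Results

### A. Formulation of the entrywise IB problem

Let $Y$ be uniform on $\{\pm1\}$, let $\beta>0$, and let
$$x_i=\beta Y+\epsilon_i,\qquad i=1,\dots,d,$$
with independent standard Gaussian noises. An *entrywise encoder* is a kernel $p(\mathbf t|\mathbf x)=\prod_i p_i(t_i|x_i)$, with arbitrary factors and output alphabets.

Two measures of complexity appear in [1], namely $C_1=I(\mathbf x;\mathbf t)$ and $C_0=\sum_iI(x_i;t_i)$. For one entry $X$ with representation $T$, put $c_\theta(T)=I(X;T)-\theta I(Y;T)$, so that $c_1(T)=I(X;T|Y)$. Conditional independence gives
$$C_\theta=\theta I(Y;\mathbf t)+\sum_i c_\theta(t_i),\qquad\theta\in\{0,1\}.\tag{1}$$
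We study
$$\mathrm{IB}_\theta(R)=\sup_{d\ge1}\ \sup\{I(Y;\mathbf t):C_\theta\le R\}.$$
Since entries may be ignored, the outer supremum is also the limit as $d\to\infty$.

Write
$$M=\mathbb E[Y|X]=\tanh(\beta X),\qquad \eta=\mathbb EM^2,\qquad\eta_4=\mathbb EM^4,\qquad n=1/\eta>1 .$$
Given $Y$, the variable $M$ has mean $\eta Y$ and variance $\eta(1-\eta)$.

Let $\mathcal I(\gamma)=I(Y;\sqrt\gamma\,Y+N)$. This function is smooth, increasing and concave, and $\mathcal I(\gamma)=\gamma/2-\gamma^2/4+O(\gamma^3)$ [17]. Define the curve $S_\theta$ parametrically by
$$R_\theta(\gamma)=\theta\,\mathcal I(\gamma)+\frac{n-\theta}{2}\,\gamma,\qquad S_\theta(R_\theta(\gamma))=\mathcal I(\gamma),\qquad\gamma\ge0.\tag{2}$$

### B. Preliminaries on binary experiments

Let $T$ have mutually absolutely continuous laws $P_\pm$ given $Y=\pm1$. Put $U=\frac12\ln\frac{dP_+}{dP_-}(T)$ and $m=\mathbb E[Y|T]=\tanh U$. Then
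$$I(Y;T)=\mathbb E\varphi(m),\qquad \varphi(m)=\ln2-h_b\big(\tfrac{1+m}2\big)=\frac{m^2}2+\frac{m^4}{12}+\cdots.$$
We also use
$$J=\mathbb E[U\tanh U],\qquad B=\mathbb E[\operatorname{sech}U].$$
Here $4J$ is the Jeffreys divergence between $P_+$ and $P_-$, and $B$ is the Bhattacharyya coefficient. Since $u\sinh u\ge2(\cosh u-1)$,
$$J\ge2(1-B).\tag{3}$$
A representation of one entry has $J\le\beta^2$ by data processing.

Let $\mu(du)=\operatorname{sech}(u)P_U(du)$, which is the image of $\sqrt{dP_+dP_-}$ under $U$. It has mass $B$ and satisfies $\int e^{\pm u}d\mu=1$. Combining conditionally independent observations convolves their measures. Moreover,
$$H(Y|T)=\int\psi\,d\mu,\qquad\psi(h)=\cosh h\,\ln(2\cosh h)-h\sinh h .$$
Direct differentiation gives
$$(1-\partial^2)\psi=\operatorname{sech},\qquad(1-\partial^2)^2\psi=2\operatorname{sech}^3.\tag{4}$$
The first identity yields
$$\hat\psi(\zeta):=\int\psi(h)e^{-\zeta h}dh=\frac{\pi}{(1-\zeta^2)\cos(\pi\zeta/2)},\qquad|\operatorname{Re}\zeta|<1.\tag{5}$$
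In particular, all derivatives of $\psi$ are bounded. The Gaussian observation with SNR $\gamma$ has $\mu=e^{-\gamma/2}\mathcal N(0,\gamma)$, so
$$\ln2-\mathcal I(\gamma)=e^{-\gamma/2}\,\mathbb E\psi(\sqrt\gamma N).\tag{6}$$

## III. Exact Solution of the Entrywise IB Problem

### A. An achievable tradeoff via soft quantization

As in [6], we let every entry contribute a weak description.

**Proposition 1** (Achievability via soft quantization). *For all $\beta>0$, $\theta\in\{0,1\}$ and $R\ge0$, we have $\mathrm{IB}_\theta(R)\ge S_\theta(R)$. In dimension $d$, the soft quantizer attains relevance at least $\mathcal I(\gamma)-(n-1)\gamma^2/(2d)$ with $C_\theta\le R_\theta(\gamma)$.*

*Proof.* Take $t_i=\alpha\tanh(\beta x_i)+N_i$ with $\alpha=n\sqrt{\gamma/d}$. The Gaussian capacity bound, applied conditionally on $Y$ when $\theta=1$, gives
$$\sum_ic_\theta(t_i)\le\tfrac12d\alpha^2(\eta-\theta\eta^2)=\tfrac12(n-\theta)\gamma .$$
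The statistic $\bar t=d^{-1/2}\sum_i t_i$ equals $\sqrt\gamma\,Y+N+\xi$. Given $(Y,N)$, the term $\xi$ has mean zero and variance $(n-1)\gamma/d$. The loss $\ln(1+e^{-2\sqrt\gamma Y\bar t})$ has second derivative at most $\gamma$ in $\bar t$, and its mean is at least $H(Y|\mathbf t)$. Hence
$$H(Y|\mathbf t)\le\ln2-\mathcal I(\gamma)+(n-1)\gamma^2/(2d).$$
If the relevance exceeds $\mathcal I(\gamma)$, decrease $\alpha$ until it equals $\mathcal I(\gamma)$. Now apply (1). ∎

### B. An upper bound on relevance via information combining

**Proposition 2** (Gaussian bound for combined observations). *Let $T_1,\dots,T_d$ be conditionally independent given $Y$, with parameters $J_i<\infty$ and $B_i$. Then*
$$I(Y;T_1,\dots,T_d)\le\mathcal I\Big(\sum_{i=1}^d\frac{J_i}{B_i}\Big).$$

*Proof.* See Appendices A and B. ∎

**Remark 1** (Tightness). For $d$ Gaussian observations of SNR $\gamma/d$, we have $J_i=\gamma/d$ and $B_i=e^{-\gamma/(2d)}$. The bound is therefore tight as $d\to\infty$, for every $\gamma$. The factors $1/B_i$ cannot be omitted. A binary symmetric channel with $m^2=v$ has $J=v+v^2/3+O(v^3)$, whereas $\mathcal I^{-1}(I(Y;T))=v+2v^2/3+O(v^3)$.

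### C. A lower bound on the complexity of one entry

**Proposition 3** (Complexity of one entry). *Suppose that*
$$\theta=1\ \text{ and }\ \beta\le\tfrac23,\qquad\text{or}\qquad\theta=0\ \text{ and }\ \beta\le\tfrac12.\tag{7}$$
*Then every representation $T$ of one entry satisfies*
$$c_\theta(T)\ge\frac{n-\theta}{2}\cdot\frac JB.$$

*Proof.* See Appendix C. ∎

### D. The optimal tradeoff

**Theorem 1** (Exact solution at all rates). *Under (7), every entrywise encoder in every dimension satisfies*
$$I(Y;\mathbf t)\le\mathcal I\Big(\frac2{n-\theta}\sum_ic_\theta(t_i)\Big).\tag{8}$$
*Consequently $\mathrm{IB}_\theta(R)=S_\theta(R)$ for all $R\ge0$. Explicitly,*
$$\mathrm{IB}_1\Big(\mathcal I(\gamma)+\frac{1-\eta}{2\eta}\gamma\Big)=\mathcal I(\gamma)\quad(\beta\le\tfrac23),\qquad\quad\mathrm{IB}_0(R)=\mathcal I(2\eta R)\quad(\beta\le\tfrac12).$$

*Proof.* Propositions 2 and 3 give (8). If $I(Y;\mathbf t)=\mathcal I(\gamma)$, then (1) and (8) give $C_\theta\ge R_\theta(\gamma)$. Thus $\mathrm{IB}_\theta\le S_\theta$, and Proposition 1 gives the reverse inequality. ∎

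**Remark 2** (Finite dimension and unequal entries). At a fixed rate, the soft quantizer is within $O(1/d)$ of the best entrywise encoder in dimension $d$. Time sharing does not help, because $S_\theta$ is concave. If the entries have different amplitudes, each satisfying (7), then (8) holds with argument $\sum_i2c_\theta(t_i)/(n_i-\theta)$.

## IV. Extension to Arbitrary SNR at Low Rates

Some restriction on $\beta$ is necessary in Theorem 1. Define
$$\Delta_\theta(\beta)=\eta_4-4\eta^3+3\theta\eta^4 .$$

**Theorem 2** (Spreading versus concentrating the rate). *Let $\beta>0$ and $\theta\in\{0,1\}$.*

1. *If $\Delta_\theta(\beta)>0$, there is $R_0>0$ such that $\mathrm{IB}_\theta(R)=S_\theta(R)$ for all $R\le R_0$.*
2. *If $\Delta_\theta(\beta)<0$, then $\mathrm{IB}_\theta(R)>S_\theta(R)$ for all small $R>0$. A binary representation of a single entry already exceeds $S_\theta$.*

*Proof.* See Appendix D. ∎

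**Remark 3** (Both cases occur). As $\beta\to0$, we have $\Delta_\theta\sim3\beta^4>0$. On the other hand, $\eta_4\le\eta$ gives
$$\Delta_0\le\Delta_1\le\eta(1-\eta)(1+\eta-3\eta^2).$$
The right side is negative once $\eta>(1+\sqrt{13})/6$, which holds for all large $\beta$.

## V. Applications to the CEO Problem and to Classification

### A. The binary CEO problem

In the CEO problem, the model of Section II is repeated independently over a block. Agent $i$ sees only its own observations and sends a message $W_i$. The decoder outputs a distribution for each label and incurs the average logarithmic loss.

**Corollary 1** (Sum rate with unlimited agents). *For $\beta\le2/3$ and $0<D\le\ln2$, the infimum of the sum rates that achieve loss $D$, over all numbers of agents, is*
$$R(D)=\ln2-D+\frac{1-\eta}{2\eta}\,\mathcal I^{-1}(\ln2-D).$$

*Proof.* For finite alphabets, Berger–Tung coding achieves loss $H(Y|\mathbf t)$ at sum rate $I(\mathbf x;\mathbf t)$ [4]. The proof of Proposition 1 applies to a symmetric finite quantization of $x_i$, with $M$ replaced by the corresponding conditional mean. Fine quantization changes $\eta$ arbitrarily little. Quantizing $t_i$ finely as well proves achievability.

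For the converse we single-letterize as in [4]. Consider a code of length $k$, let $W=(W_1,\dots,W_d)$, and let $Q_j$ denote all labels except $Y_j$. Its sum rate $R$ satisfies
$$kR\ge I(Y^k;W)+\sum_iI(x_i^k;W_i|Y^k)\ge\sum_{j=1}^k\Big[I(Y_j;W)+\sum_iI(x_{ij};W_i|Y_j,Q_j)\Big].$$
Given $Q_j$, the messages form an entrywise encoding of the observations at time $j$. By (8) and the convexity of $\mathcal I^{-1}$, the inner sum is at least
$$\tfrac{n-1}2\,\mathcal I^{-1}\big(I(Y_j;W|Q_j)\big)\ge\tfrac{n-1}2\,\mathcal I^{-1}\big(I(Y_j;W)\big).$$
Finally, $\sum_jI(Y_j;W)\ge k(\ln2-D)$, and convexity completes the proof. ∎

### B. Classification with information leakage

Under (7), the infimum of the classification error over entrywise encoders with leakage $C_\theta\le R$ is
$$\exp\Big(-(1+o(1))\frac{\eta R}{1-\theta\eta}\Big),\qquad R\to\infty.$$
To see this, let $R=R_\theta(\gamma)$. As $d\to\infty$, the error of the sign of $\bar t$ tends to $\mathbb P(N>\sqrt\gamma)$. Conversely, Fano's inequality, Theorem 1, (6) and (10) below give $h_b(P_e)\ge e^{-(1+o(1))\gamma/2}$.

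## VI. Numerical Results

The following values were obtained by numerical quadrature. They are not used in any proof.

| $\beta$ | $\eta$ | $\eta_4$ | $\Delta_0$ | $\Delta_1$ |
|---|---|---|---|---|
| $0.6$ | 0.274 | 0.138 | 0.056 | 0.073 |
| $0.8$ | 0.416 | 0.271 | −0.017 | 0.073 |
| $1$ | 0.550 | 0.417 | −0.250 | 0.026 |
| $\sqrt{1.2}$ | 0.609 | 0.486 | −0.417 | −0.005 |
| $\sqrt2$ | 0.769 | 0.685 | −1.134 | −0.085 |

Numerically, $\Delta_1$ changes sign near $\beta=1.08$ and $\Delta_0$ near $\beta=0.78$.

At $\beta=0.6$, soft quantization is the weakest of the three schemes in the scalar experiments of [1]. Theorem 1 shows that, with a suitable gain, it is optimal in high dimension. At this amplitude, half a bit of relevance requires $I(\mathbf x;\mathbf t)\approx2.50$ bits from the best entrywise encoder. A joint encoder needs only half a bit as $d\to\infty$.

## VII. Conclusion

At low SNR, the optimal entrywise bottleneck spreads its rate over all entries through the $\tanh$ quantizer, and its tradeoff has a closed form at every rate. At high SNR and low rate, concentrating on one entry is strictly better.

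We do not expect the constants in (7) to be optimal. It remains open whether $\Delta_\theta(\beta)>0$ implies $\mathrm{IB}_\theta=S_\theta$ at all rates, and what the optimal curve is when $\Delta_\theta(\beta)<0$.

## Appendix A: Proof of Proposition 2

For a finite measure $\nu$, write $\nu F(h)=\int F(h+u)\,\nu(du)$. These operators commute with each other and with $\partial$, and they preserve order when $\nu\ge0$. In this notation,
$$H(Y|T_1,\dots,T_d)=\mu_1\cdots\mu_d\psi(0).$$
We discard uninformative observations, so that $B_i<1$, and put $\gamma=\sum_iJ_i/B_i$.

**Step 1: replacing an observation by a Poisson number of copies.** Fix one observation and let $A=1-\mu$. By (4),
$$\psi(h)\cosh u+\psi'(h)\sinh u-\psi(h+u)=\int_0^u\sinh(u-x)\operatorname{sech}(h+x)\,dx .$$
Integrating against $\mu$ shows that $A\psi=\sigma\operatorname{sech}$ for a finite positive measure $\sigma$.

Since $\mu\cosh=\cosh$, the Cauchy–Schwarz inequality gives $\mu\operatorname{sech}\ge B^2\operatorname{sech}$. Therefore
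$$A^2\psi=\sigma A\operatorname{sech}\le(1-B^2)A\psi.$$
The operator $e^{-tA}=e^{-t}e^{t\mu}$ preserves order. Hence $F_t=e^{-tA}A\psi$ satisfies $\frac d{dt}F_t\ge-(1-B^2)F_t$, so $F_t\ge e^{-(1-B^2)t}A\psi$. It follows that
$$\psi-e^{-A/B}\psi=\int_0^{1/B}F_t\,dt\ge\frac{1-e^{-(1/B-B)}}{1-B^2}\,A\psi\ge A\psi ,$$
because $1/B-B\ge2\ln(1/B)$. Thus $\mu\psi\ge e^{-A/B}\psi$ pointwise.

Replacing the observations one at a time gives
$$\mu_1\cdots\mu_d\psi\ge e^{\mathcal L}\psi,\qquad \mathcal L=-\sum_iA_i/B_i.$$

**Step 2: reduction to one jump size.** Define
$$\mathcal L_uF(h)=\frac{F(h+u)-F(h)\cosh u-F'(h)\sinh u}{u\sinh u},\qquad\mathcal L_0F=\tfrac12(F''-F).$$
Then $\mathcal L=\int\mathcal L_u\,\nu(du)$, where $\nu(du)=\sum_iB_i^{-1}u\sinh u\,\mu_i(du)$ has mass $\gamma$.

The function $\Upsilon(u)=\coth u-1/u$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$. Choose $u_*$ with $\int\Upsilon\,d\nu=\gamma\Upsilon(u_*)$.

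We use a standard property of Chebyshev systems [16, Ch. XI]. Let $g$ be smooth with $(\partial-1)^2(\partial+1)^2g\ge0$. Then there is a unique $p\in\operatorname{span}\{e^{\pm u},ue^{\pm u}\}$ such that $g-p$ has double zeros at $0$ and $u_*$ (a fourfold zero if $u_*=0$), and $g\ge p$ on $\mathbb R$.

Let $F=\rho\psi$ for a finite positive measure $\rho$. By (4), the property applies to $g(u)=F(h+u)$. The interpolant has the form
$$p(u)=F(h)\cosh u+F'(h)\sinh u+a_1u\sinh u+a_2(u\cosh u-\sinh u).$$
Hence $\mathcal L_uF(h)\ge a_1+a_2\Upsilon(u)$, with equality at $u_*$. Integrating against $\nu$ gives $\mathcal LF\ge\gamma\mathcal L_{u_*}F$.

Each operator $e^{t\mathcal L_u}$, $t\geq0$, is given by a finite positive measure. For $u=0$ it is $e^{-t/2}\mathcal N(0,t)$. For $u\ne0$ and $\lambda=t/(u\sinh u)$,
$$e^{t\mathcal L_u}F(h)=e^{-\lambda(\cosh u-1)}\,\mathbb EF(h+u\Pi_\lambda-\lambda\sinh u).\tag{9}$$
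Consequently $G_t=e^{t\mathcal L}e^{(1-t)\gamma\mathcal L_{u_*}}\psi$ satisfies $\frac{d}{dt}G_t=(\mathcal L-\gamma\mathcal L_{u_*})G_t\ge0$ on $[0,1]$. Therefore
$$H(Y|T_1,\dots,T_d)\ge e^{\gamma\mathcal L_{u_*}}\psi(0).$$

**Step 3: comparison with the Gaussian observation.** If $u_*=0$, we are done by (6). Otherwise we may take $u=u_*>0$, since $\psi$ is even. Set
$$\ell=\frac{\gamma}{u^2},\qquad Z=u(\Pi_\ell-\ell),\qquad z=\frac1u\ln\frac{\sinh u}{u},\qquad\varepsilon=\frac12-\frac{u\coth u-1+zu}{u^2}.$$
Changing the Poisson mean in (9) from $\lambda$ to $\ell=\lambda e^{zu}$ gives
$$e^{\gamma\mathcal L_u}\psi(0)=e^{-\gamma/2+\gamma\varepsilon}\,\mathbb E[\psi(Z)e^{-zZ}].$$
By (6), the following lemma completes the proof. ∎

**Lemma 1.** *Let $P=\mathbb E[\psi(Z)e^{-zZ}]$ and $G=\mathbb E\psi(\sqrt\gamma N)$. Then $P\ge e^{-\gamma\varepsilon}G$ for all $u,\gamma>0$.*

## Appendix B: Proof of Lemma 1

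**Preliminary bounds.** By (5),
$$\hat\psi(i\omega)/\pi=(1+\omega^2)^{-1}\prod_{k\text{ odd}}(1+\omega^2/k^2)^{-1}.$$
So $\psi/\pi$ is the density of a sum of independent Laplace variables, and hence a Gaussian scale mixture. Write $\psi(h)=\ln2\cdot\mathbb Ee^{-\Theta h^2/2}$ with $\Theta>0$. From $\psi''(0)=\ln2-1$ and $\int\psi=\pi$ we get
$$\mathbb E\Theta=\kappa:=\frac1{\ln2}-1=0.4426\ldots,\qquad(\mathbb E\Theta^{-1/2})^{-2}=\kappa':=\frac{2\ln^22}{\pi}=0.3058\ldots$$
We have $G=\ln2\cdot\mathbb E(1+\gamma\Theta)^{-1/2}$, where the integrand is convex in $\Theta$ and concave in $\Theta^{-1/2}$. Jensen's inequality gives
$$\psi(h)\ge\ln2\cdot e^{-\kappa h^2/2},\qquad\frac{\ln2}{\sqrt{1+\kappa\gamma}}\le G\le\frac{\ln2}{\sqrt{1+\kappa'\gamma}}.\tag{10}$$

With $a_k=(k\pi)^{-2}$, the product formula for $\sinh$ gives
$$\frac{\varepsilon}{u^2}=\sum_{k\ge1}\Big[\frac{2a_k^2}{1+a_ku^2}+\int_0^1\frac{ta_k^2\,dt}{1+ta_ku^2}\Big].$$
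This is the integral of $a\mapsto(1+au^2)^{-1}$ against a positive measure with mass $1/36$ and first moment $1/405$. By Jensen's inequality,
$$\varepsilon\ge\frac{u^2}{36+3.2u^2}.\tag{11}$$

Let $Q$ be any law on the nonnegative integers with mean $\ell$ and variance $q\ell$. The Donsker–Varadhan inequality and (10) give
$$\ln\frac PG\ge\frac12\ln(1+\kappa'\gamma)-\frac{\kappa q\gamma}{2}-D(Q\|\mathrm{Poi}(\ell)).\tag{12}$$
We now distinguish three cases.

**Case 1: $\gamma u^2\ge69$.** Take $Q=\mathrm{Bin}(k,\ell/k)$ with $k=\lceil\ell+1/(\kappa'u^2)\rceil$. Then $q=1-\ell/k$, and
$$\frac1{1+\kappa'\gamma}\le q\le\frac{V}{\gamma+V},\qquad V=\frac1{\kappa'}+u^2 .$$
The likelihood ratio of $Q$ to $\mathrm{Poi}(\ell)$ at $j$ is $\mathbb P(\Pi_{kq}=k-j)/\mathbb P(\Pi_k=k)$.

Put $\Lambda(x)=\ln\Gamma(x+1)-x\ln x+x$. The standard digamma bound gives $\Lambda'(x)\le1/(2x)$. By the convexity of $\ln\Gamma$,
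$$D(Q\|\mathrm{Poi}(\ell))\le\Lambda(k)-\Lambda(kq)\le\tfrac12\ln(1/q)\le\tfrac12\ln(1+\kappa'\gamma).$$
By (12), it suffices that $\kappa V/(2(\gamma+V))\le\varepsilon$. By (11), this holds if
$$\gamma u^2\ge V\big(18\kappa-(1-1.6\kappa)u^2\big).$$
The right side is at most $\max_{x}(3.27+x)(7.97-0.291x)<69$.

**Case 2: $\gamma u^2\le69$ and $u^2\ge10$.** Here $\gamma\le6.9$, so $\ln(1+\kappa'\gamma)\ge0.164\gamma$ by concavity. Taking $Q=\mathrm{Poi}(\ell)$ in (12) gives $\ln(P/G)\ge-0.14\gamma$. By (11), $\varepsilon\ge10/68>0.14$.

**Case 3: $\gamma u^2\le69$ and $u^2\le10$.** Here $0<z\le u/6<0.53$. For $\omega>0$, let $\zeta=z+i\omega$ and $\phi=\arg\hat\psi(\zeta)$. From (5),
$$0\le\phi\le\arcsin z+\pi z/2<\pi/2.$$
Also $|1-\zeta^2|^2\ge\omega^4+2\omega^2$ and $|\cos(\pi\zeta/2)|\ge\sinh(\pi\omega/2)$. Therefore
$$\omega^2|\hat\psi(\zeta)|\le\pi\operatorname{sech}(\pi\omega/2)\le2\pi e^{-\pi\omega/2}.\tag{13}$$

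Put
$$x=u\omega,\qquad a=\ell(1-\cos x),\qquad b=\ell(x-\sin x),\qquad y=\ell x^2/2=\gamma\omega^2/2 .$$
The characteristic functions of $Z$ and $\sqrt\gamma N$ are $e^{-a-ib}$ and $e^{-y}$. Since $\psi$ is even, $G\le\mathbb E[\psi(\sqrt\gamma N)e^{-z\sqrt\gamma N}]$. Fourier inversion then gives
$$G-P\le\frac1\pi\int_0^\infty|\hat\psi(\zeta)|\,\mathcal R\,d\omega,\qquad\mathcal R=e^{-y}\cos\phi-e^{-a}\cos(\phi-b).\tag{14}$$
The function $(x-\sin x)/x^3$ is decreasing, so $y-a=\ell\int_0^x(t-\sin t)\,dt\ge xb/4$. Hence
$$\mathcal R\le e^{-a}\big(e^{-xb/4}-\cos b\big)_+\ \ \text{if }b\le\pi,\qquad\mathcal R\le e^{-a}\big(e^{-xb/4}+1\big)\ \ \text{always}.\tag{15}$$

*Claim 1: $\mathcal R\le0$ when $y\le1.3$.*

From $x-\sin x\le\min\{x^2/\pi,x^3/6\}$ we get $b\le0.83$ and $b\le0.434x$. Thus $-\ln\cos b\le0.572b^2\le xb/4$, and (15) applies.

*Claim 2: $\mathcal R\le x^2/24$ for all $\omega>0$.*

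Let $r=a/b$, which depends only on $x$. For $b\geq\pi$, the second bound in (15) is at most the value of the first at $b=\pi$. So it suffices to bound $e^{-rb}(e^{-xb/4}-\cos b)$ for $b\in[0,\pi]$.

By concavity and the inequality $1-\cos b\le3b/4$,
$$1-e^{-xb/4}\ge(1-e^{-2x/3})\min\{1,3b/8\}\ge(1-e^{-2x/3})\sin^2(b/2).$$
Therefore
$$\mathcal R\le(1+e^{-2x/3})\,\Omega(r),\qquad\Omega(r)=\max_{b\ge0}e^{-rb}\sin^2\frac b2=\frac{e^{-2r\operatorname{arccot}r}}{1+r^2}.$$
The function $\Omega$ is decreasing, and $\Omega(r)\le\min\{1,(er)^{-2}\}$.

On $(0,2\pi)$, the function $1/r=-\frac d{dx}[x\cot(x/2)]$ is an odd power series with positive coefficients. Hence $1/(xr)$ and $\Omega(r)$ both increase with $x$ there. On each interval below, we evaluate these at the right endpoint and the remaining factors at the left endpoint.

| Range of $x$ | Bound used | Bound on $\mathcal R/x^2$ |
|---|---|---|
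| $(0,2]$ | $1/(xr)<0.386$ | $0.0404$ |
| $[2,3]$ | $1/(xr)<0.480$ | $0.0395$ |
| $[3,3.75]$ | $\Omega<0.32$ | $0.0404$ |
| $[3.75,4.5]$ | $\Omega<0.53$ | $0.0408$ |
| $[4.5,5]$ | $\Omega<0.70$ | $0.0363$ |
| $[5,\infty)$ | $\Omega\le1$ | $0.0415$ |

All entries in the last column are below $1/24$, which proves Claim 2.

Now put $\omega_0=\sqrt{2.6/\gamma}$. The two claims, (13) and (14) give $G-P\le\frac{u^2}{6\pi}e^{-\pi\omega_0/2}$. By (10),
$$\frac{G-P}{\gamma u^2G}\le\frac{\omega_0\sqrt{\omega_0^2+2.6\kappa}\;e^{-\pi\omega_0/2}}{15.6\,\pi\ln2}\le\frac{0.307}{33.9}<\frac1{110}.$$
Here the numerator is log-concave in $\omega_0$, with maximum $0.3065\ldots$ near $\omega_0=0.9$.

Finally, $1-w/110\ge e^{-w/68}$ on $[0,69]$, by convexity and the values at the endpoints. Since $\varepsilon\ge u^2/68$ by (11),
$$P/G\ge1-\gamma u^2/110\ge e^{-\gamma u^2/68}\ge e^{-\gamma\varepsilon}.\qquad∎$$

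## Appendix C: Proof of Proposition 3

Let $s=\beta^2$ and $L=\beta X$, so that $M=\tanh L$. The density of $L$ is
$$p_s(l)=(2\pi s)^{-1/2}e^{-s/2}e^{-l^2/(2s)}\cosh l .$$
Let $K(b)=\ln\mathbb Ee^{bM}$, and let $K^*$ be its Legendre transform.

**Lemma 2.** *If $\theta=1$ and $n\ge2$, or $\theta=0$ and $n\ge4$, then*
$$K^*(m)\ge\theta\varphi(m)+\frac{n-\theta}2\,m\operatorname{artanh}m,\qquad|m|<1.\tag{16}$$
*For every $\beta>0$, there is $k_0>0$ such that $K^*(m)\ge n\varphi(m)+k_0m^4$ for $|m|<1$.*

*Proof.* We compare $M$ with a variable $\tilde M$ whose density is proportional to $(1-m^2)^{(n-3)/2}$ on $(-1,1)$. It satisfies $\mathbb E\tilde M^2=1/n=\mathbb EM^2$.

In the coordinate $l=\operatorname{artanh}m$, the logarithm of the ratio of the two densities is $n\ln\cosh l-l^2/(2s)$ plus a constant. This is concave in $l^2$. So the density of $M^2$ exceeds that of $\tilde M^2$ exactly on an interval.

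The function $\cosh(bm)$ is convex in $m^2$. Subtract from it the affine function of $m^2$ that agrees with it at the endpoints of that interval. The difference is nonpositive inside the interval and nonnegative outside. It follows that $\mathbb E\cosh(bM)\le\mathbb E\cosh(b\tilde M)$. Hence $K^*\ge\tilde K^*$, where $\tilde K(b)=\ln\mathbb Ee^{b\tilde M}$.

Integration by parts shows that $m(b)=\tilde K'(b)$ satisfies
$$m'=1-m^2-(n-1)m/b,\qquad b>0.$$
For $\theta\in\{0,1,n\}$, put
$$V(m)=\frac{(1-m^2)^2}{n-\theta m^2},\qquad\bar b(m)=\frac{(n-1)m}{1-m^2-V(m)} .$$
Then $m'\le V(m)$ holds exactly when $g(b):=\bar b(m(b))-b\ge0$.

We check that $\bar b'V\ge1$, that is, $(1-m^2)^2\bar b'\ge n-\theta m^2$.

- For $\theta=n$, we have $\bar b=nm/(1-m^2)$, and the left side is $n(1+m^2)$.
- For $\theta=1$, we have $\bar b=m(n-m^2)/(1-m^2)$. The left side is $n+(n-3)m^2+m^4$, which suffices when $n\ge2$.
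- For $\theta=0$ and $k=n-1\ge3$, we have $\bar b=km/(1-m^2)+km/(k+m^2)$. The left side is
$$k(1+m^2)+(1-m^2)^2\frac{k(k-m^2)}{(k+m^2)^2}\ge n+\Big(k-2-\frac3k\Big)m^2\ge n .$$

Wherever $g<0$, we have $m'>V$ and so $g'>\bar b'V-1\ge0$. Since $g(0)=0$, the function $g$ is never negative. Thus
$$(\tilde K^*)''\ge\frac1V=\theta\varphi''+\frac{n-\theta}2(m\operatorname{artanh}m)''.$$
Integrating twice from $0$ proves (16).

The case $\theta=n$ shows that the even function $\tilde K^*-n\varphi$ is convex. Using $\mathbb E\tilde M^4=3/(n(n+2))$, its expansion at $0$ begins with $\frac{n(n-1)}{6(n+2)}m^4$. This proves the last assertion. ∎

**Dependence on the SNR.** The derivative formula for the minimum mean-square error [17] reads $d\eta/ds=\mathbb E(1-M^2)^2$. The Gaussian Poincaré inequality, applied to $\tanh(s+\sqrt sN)$, therefore gives $\eta(1-\eta)\le s\,d\eta/ds$. So $s(n-1)$ is nonincreasing in $s$. If $n'$ denotes the value of $n$ at SNR $s'=s/(1+x)$, with $x\ge0$, then
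$$n'\ge n+(n-1)x.\tag{17}$$

Since $\operatorname{sech}l\ge e^{-l^2/2}$, we also have
$$1-\eta=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sN)\ge e^{-s/2}/\sqrt{1+s}.$$
For $s\le4/9$ this gives $\eta<0.334$, so $n\ge2+2s$. For $s\le1/4$ it gives $n\ge4$. Thus, under (7), inequality (16) applies at every $s'\le s$, and
$$(1+2s)(n-\theta)\le(n-1)^2.\tag{18}$$

**Change of reference measure.** We have
$$I(X;T)=\mathbb E\,D(P_{L|T}\|p_{s'})-D(p_s\|p_{s'}).$$
Since $\mathbb E[\tanh L\,|\,T]=m$, the Donsker–Varadhan inequality and (16) at SNR $s'$ bound the first term below by $\theta I(Y;T)+\frac{n'-\theta}2J$. For the second term, data processing gives
$$2D(p_s\|p_{s'})\le2D\big(\mathcal N(s,s)\|\mathcal N(s',s')\big)=x-\ln(1+x)+\frac{sx^2}{1+x}\le(1+2s)\frac{x^2}{2+x}.$$
Put $\xi=\frac{n-1}{n-\theta}x\le x$. By (17) and (18),
$$\frac{2c_\theta(T)}{n-\theta}\ge(1+\xi)J-\frac{\xi^2}{2+\xi}\qquad\text{for all }\xi\ge0 .$$
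At $\xi=2(1/B-1)$, the right side equals
$$\frac JB+\Big(\frac1B-1\Big)\big(J-2(1-B)\big),$$
which is at least $J/B$ by (3). ∎

## Appendix D: Proof of Theorem 2

All implied constants depend only on $\beta$. For a representation of one entry, put $v=\mathbb Em^2$, $w=\mathbb Em^4$ and $I=I(Y;T)$. Then $v^2\le w\le v$ and $I=v/2+O(w)$.

Since $\mathcal I^{-1}(I)=2I+2I^2+O(I^3)$, for small $v$ we have
$$c_\theta(T)-\frac{n-\theta}2\mathcal I^{-1}(I)=I(X;T)-nI-\frac{n-\theta}4v^2+O(vw).\tag{19}$$
We will also use the identity
$$\frac{n^4\eta_4-n}{12}=\frac{n-\theta}4+\frac{n^4\Delta_\theta}{12}.\tag{20}$$

**The case $\Delta_\theta<0$.** Let $T\in\{\pm1\}$ satisfy $\mathbb E[T|X]=n\sqrt v\,M$, with $v$ small. Then $m=\sqrt v\,T$ and
$$I(X;T)-nI=\mathbb E\varphi(n\sqrt vM)-n\varphi(\sqrt v)=\frac{n^4\eta_4-n}{12}v^2+O(v^3).$$
By (19) and (20), this encoder has $C_\theta<R_\theta(\mathcal I^{-1}(I))$ for all small $v>0$. Its complexity ranges over an interval with left endpoint $0$, which proves part 2.

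**The case $\Delta_\theta>0$, Step 1: one entry.** We show that, for some $\delta\in(0,1]$, every representation with sufficiently small $v$ satisfies
$$\frac{2c_\theta(T)}{n-\theta}\ge\mathcal I^{-1}(I)+\delta w.\tag{21}$$

Let $\Xi=M^2-\eta$ and $\sigma^2=\mathbb E\Xi^2=\eta_4-\eta^2$. Let $\mathbb E_m$ denote expectation under the law of $M$ tilted by $e^{bM}$, where $K'(b)=m$.

Apply the Donsker–Varadhan inequality to $P_{X|T}$ with the test function $bM-\tau\Xi$, and average over $T$. As $\mathbb E\Xi=0$ and $|\Xi|\le1$, for $0\le\tau\le1$ we get
$$I(X;T)\ge\mathbb E\big[K^*(m)-\ln\mathbb E_me^{-\tau\Xi}\big]\ge\mathbb E\Big[K^*(m)+\tau\,\mathbb E_m\Xi-\frac{\tau^2}2\mathbb E_m\Xi^2\Big]-\tau^3 .$$
Taylor expansion near $0$ and boundedness elsewhere give, uniformly for $|m|<1$,
$$\mathbb E_m\Xi=\tfrac12\sigma^2n^2m^2+O(m^4),\qquad\mathbb E_m\Xi^2=\sigma^2+O(m^2).$$
Take $\tau=n^2v/2$ and write $\chi=K^*-n\varphi$. Then
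$$I(X;T)-nI\ge\mathbb E\chi(m)+\tfrac18\sigma^2n^4v^2-O(vw).\tag{22}$$

Near $0$, we have $\chi(m)=a_4m^4+O(m^6)$ with $a_4=(3n^2-n^4\eta_4-2n)/24$. By Lemma 2, $\chi(m)\ge k_0m^4$ everywhere, so $a_4>0$ and $\mathbb E\chi(m)\ge k_0w$.

Fix $a\in(0,a_4)$. In a fixed neighborhood of $0$, we have $\chi(m)\ge am^4\ge a(2vm^2-v^2)$. Outside that neighborhood $\chi$ is bounded away from zero, so $\chi(m)\ge a(2vm^2-v^2)$ holds there too once $v$ is small. Hence $\mathbb E\chi(m)\ge av^2$. For each $t\in(0,1)$, it follows that
$$\mathbb E\chi(m)\ge(1-t)av^2+tk_0w.$$

By (20),
$$a_4+\frac{\sigma^2n^4}8=\frac{n^4\eta_4-n}{12}>\frac{n-\theta}4.$$
Choose $a$ near $a_4$ and $t$ small, so that $(1-t)a+\sigma^2n^4/8\ge(n-\theta)/4$. Then (19) and (22) give (21).

**Step 2: combining the entries.** Let $V=\sum_iv_i$ and $W=\sum_iw_i$. The bound $I(X;T)\ge\mathbb EK^*(m)$ and Lemma 2 give $c_\theta(t_i)\ge(n-1)v_i/2$. So $C_\theta\le R$ implies $V\le2R/(n-1)$, whatever the dimension.

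Assume that $R$ is small, and set
$$g_i=\mathcal I^{-1}(I_i)+\delta w_i=v_i+O(w_i).$$
With $\lambda=1+\omega^2$, define
$$\Phi_j(\omega)=\mathbb E[e^{i\omega U_j}\operatorname{sech}U_j],\qquad A_j(\omega)=e^{-\lambda g_j/2},\qquad e_j=\Phi_j-A_j .$$
Expand $e^{i\omega\operatorname{artanh}m}\sqrt{1-m^2}$ by Taylor's theorem for $|m|\le1/2$, and bound it trivially elsewhere. Using $\mathbb Em=0$ and $\mathbb E|m|^3\le\sqrt{vw}$, we obtain
$$\operatorname{Re}e_j=O(\lambda^2w_j),\qquad|e_j|=O(\lambda^2\sqrt{v_jw_j}).$$

All $\Phi_j$ and $A_j$ have modulus at most $1$. Telescoping twice and applying the Cauchy–Schwarz inequality,
$$\Big|\prod_j\Phi_j-\prod_jA_j-\sum_je_j\prod_{k\ne j}A_k\Big|\le\Big(\sum_j|e_j|\Big)^2=O(\lambda^4VW).$$
Each product $\prod_{k\ne j}A_k$ is real and equals $1-O(\lambda V)$. Therefore
$$\operatorname{Re}\prod_j\Phi_j-\prod_jA_j=\sum_j\operatorname{Re}e_j+O(\lambda^4VW).$$
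Integrate this against $\hat\psi(i\omega)/(2\pi)$, which decays exponentially. The result is
$$\mathcal I\Big(\sum_jg_j\Big)-I(Y;\mathbf t)=\sum_j\big[\mathcal I(g_j)-I_j\big]+O(VW)\ge\Big(\frac\delta3-O(V)\Big)W.$$
The right side is nonnegative when $R\le R_0(\beta)$. Together with (21), this proves (8) for every encoder with $C_\theta\le R_0$. Part 1 follows as in the proof of Theorem 1. ∎
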